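\documentclass[journal,a4paper,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Exp}{E}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sx}{\boldsymbol{\Sigma}_x}
\newcommand{\Sw}{\boldsymbol{\Sigma}_w}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Proj}{\boldsymbol{\Pi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Forbidden Recovery Thresholds in Distributed Compressed Sensing with Rank-Deficient Noise}
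\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint sparse recovery, $B$ channels are usually measured either with one common matrix or with $B$ independent ones. We ask how many distinct matrices are needed to remove noise that is correlated across the channels. We consider Bernoulli-Gauss signals with sparsity $\eps$ and nonsingular covariance, Gaussian noise with a known covariance of rank $r<B$, and $G$ independent Gaussian matrices, each shared by a group of channels. In the large-system limit with $B$ fixed, exact recovery has a sharp threshold at measurement rate $\eps\alpha$, where $\alpha\in[1,\infty]$ depends only on the grouping and the noise subspace. Through a link to the known classification of sums of projections, we determine all finite values that $\alpha$ can take. However large $B$ is, two matrices permit only $1$ and $2$, and three permit only $1$, $3/2$, $2$, and $3$. The values become dense in an interval only from five matrices on. For equal groups and almost every noise subspace, $\alpha$ is $B/(B-r)$ rounded up to a permitted value, so $G$ matrices have the same threshold as $B$ matrices whenever $Gr(B-r)\ge B^2$. Finally, for $B\ge 24+12\ln(1/\eps)$ and known prior, we prove that Bayesian approximate message passing with a weighted residual drives the mean squared error to zero at every rate above the threshold, and we find its exact convergence factor.
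\end{abstract}

\section{Introduction}
Compressed sensing recovers a sparse vector from few linear measurements. Many systems acquire several vectors with a common support, one per antenna, coil, or spectral band. In the multiple measurement vector (MMV) model all channels use the same matrix. In distributed compressed sensing (DCS) each channel has its own independent matrix. The noise in such systems can be strongly correlated: a few interferers may disturb every channel, but only within a low-dimensional subspace.

A common matrix cannot remove such noise, because discarding the noisy combinations of the measurements discards the same combinations of the signals. Distinct matrices can remove it, but each one has a cost, such as a further set of masks in a camera. We therefore ask how the \emph{number of distinct matrices} determines the measurement rate needed for exact recovery.

Counting equations gives the wrong answer. Suppose that each of $B$ channels has $k$ unknown coefficients and $M$ measurements, and that there is one interferer. This leaves $M(B-1)$ clean equations, which suggests that $M\approx k$ suffices for large $B$. Now let the channels form two groups with matrices $\m A_1$ and $\m A_2$, on which the interferer has signatures $\m c_1$ and $\m c_2$. The signal perturbation $(\m h_1\m c_1^T,\m h_2\m c_2^T)$ looks exactly like interference whenever $\m A_1\m h_1=\m A_2\m h_2$. Hence $M\ge 2k$ is necessary for every $B$. In this paper we find all obstructions of this kind, and we show that message passing faces no others when there are enough channels.

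\subsection{Related Work}
For one noiseless Bernoulli-Gauss (BG) vector, the optimal measurement rate equals the sparsity $\eps$ \cite{wu}. Measurement bounds for noiseless DCS were derived in \cite{baron}, where distinct matrices are also used to cancel a nonsparse signal component common to many sensors. Approximate message passing (AMP) \cite{dmm} and its Bayesian version (BAMP) were analyzed for several channels with independent noise in \cite{kim,zhu,haghi}. In the noiseless case, the analyses in \cite{kim,dey} reach the rate $\eps$ as $B\to\infty$. DCS with only one noise-free combination of channels is a demixing problem, whose convex thresholds are given in \cite{mccoy}.

The closest work is that of Hannak et al.\ \cite{hannak}, who allow general signal and noise covariances. They reduce MMV with a BG prior to DCS by a joint diagonalization, and they leave open what role anisotropy plays when the noise tends to zero. Their state evolution (SE) for DCS depends only on the diagonal of the noise covariance, so it does not show the effect studied here. Our algorithm adds a vector-valued output step to theirs, in the manner of hybrid generalized AMP \cite{rangan}. Its SE follows from \cite{bmn,gb}.

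We also borrow from linear algebra. Kruglyak, Rabanovich, and Samo\u{\i}lenko \cite{krs} determined the numbers $a$ for which $a\m I$ is a sum of $G$ orthogonal projections, and the equal-rank case is the existence problem for tight fusion frames \cite{casazza}. The sets in Section~\ref{sec:values} and the two operations that generate them come from these works. Lemma~\ref{lem:scale} is a form of the known link between dimension conditions and matrix scaling \cite{king,bcct,ggow}, and its proof follows \cite{bcct}. Our dimension counts are of the kind used for generic quiver representations \cite{kac,schofield,cb}. Related arithmetic governs interference alignment \cite{wgj} and sample sizes for matrix normal models \cite{derksen}. We include direct proofs of the facts we need. To our knowledge, they have not been connected to sparse recovery or to SE before.

\subsection{Contributions}
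We study BG signals with nonsingular covariance under Gaussian noise of rank $r<B$, measured with $G$ independent Gaussian matrices. The cases $G=1$ and $G=B$ are MMV and DCS. We show that
(i) the threshold for exact recovery is $\eps\alpha$, for an explicit index $\alpha$ of the noise subspace;
(ii) the finite values of $\alpha$ form a set $\cS_G$ with gaps that no choice of $B$, grouping, or noise covariance can enter;
(iii) for equal groups and almost every noise subspace, $\alpha$ is the counting bound $B/(B-r)$ rounded up to $\cS_G$; and
(iv) for $B\ge24+12\ln(1/\eps)$ and any rate $R>\eps\alpha$, the mean squared error (MSE) of BAMP decays with asymptotic factor exactly $\eps\alpha/R$ per iteration.

The condition on $B$ in (iv) does not involve the grouping, the noise power, or the conditioning of either covariance.

\subsection{Outline}
Section~\ref{sec:model} introduces the model, the algorithm, and its SE. Section~\ref{sec:threshold} gives the recovery threshold, and Section~\ref{sec:values} determines its possible values. Section~\ref{sec:dynamics} treats the convergence of BAMP. Examples and conclusions follow in Sections~\ref{sec:examples} and \ref{sec:concl}. The proofs are in the appendix.

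\subsection{Notation}
Matrices and vectors are set in boldface. The $n$th row of $\m X$, written as a column, is $\vec{\m x}_n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $(\cdot)^+$ for the pseudoinverse. All projections are orthogonal.

\section{BAMP for Grouped Channels}\label{sec:model}

\subsection{Measurement Model}
The $B$ channels are divided into $G$ nonempty groups of sizes $B_1,\dots,B_G$. The signal is $\m X=(\m X_1,\dots,\m X_G)$ with $\m X_j\in\RR^{N\times B_j}$, and we observe
\begin{equation}\label{eq:model}
\m Y=\cA(\m X)+\m W,\quad \cA(\m X)=(\m A_1\m X_1,\dots,\m A_G\m X_G).
\end{equation}
The matrices $\m A_j\in\RR^{M\times N}$ have i.i.d.\ $\cN(0,1/M)$ entries. The rows of $\m X$ and $\m W$ are i.i.d.\ with
\[
\vec{\m x}_n\sim(1-\eps)\delta_{\m 0}+\eps\,\cN(\m 0,\Sx),\qquad
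\vec{\m w}_m\sim\cN(\m 0,\Sw),
\]
and $\m A_1,\dots,\m A_G,\m X,\m W$ are independent. Throughout, $0<\eps<1$, $\Sx\succ\m 0$, and $\Sw$ has rank $r<B$. These parameters and the grouping are known and stay fixed as $N\to\infty$ with $M/N\to R\in(0,\infty)$.

The adjoint of $\cA$ is $\cA^*(\m Z)=(\m A_1^T\m Z_1,\dots,\m A_G^T\m Z_G)$. For a $B\times B$ matrix, $D(\cdot)$ keeps the $G$ diagonal blocks and sets the others to zero.

\subsection{BAMP with a Weighted Residual}
For $\Gam\succ\m 0$, let $F(\vec{\m u};\Gam)$ be the conditional mean of a BG vector $\vec{\m x}$ given $\vec{\m u}=\vec{\m x}+\vec{\m v}$, where $\vec{\m v}\sim\cN(\m 0,\Gam^{-1})$ is independent of $\vec{\m x}$. Let $\cE(\Gam)$ be the error covariance matrix of this estimator.

Algorithm~\ref{alg} multiplies the residual by its inverse covariance before applying $\cA^*$. In this way each group uses the residuals of the other groups to predict its own noise. For $G=1$ the weighting cancels, and we obtain MMV-BAMP as in \cite{hannak}, with empirical averages replaced by their limits.

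\begin{algorithm}[t]
\caption{BAMP with a weighted residual}\label{alg}
\begin{algorithmic}[1]
\State $\hat{\m X}^0=\m 0$, $\m Z^0=\m Y$, $\m E^0=\eps D(\Sx)$
\For{$t=0,1,\dots$}
\State compute $\m S^t$, $\Gam^t$, $\m E^{t+1}$ from \eqref{eq:se}
\State $\m U^t=\hat{\m X}^t+\cA^*\big(\m Z^t(\m S^t)^{-1}(\Gam^t)^{-1}\big)$
\State $\hat{\m X}^{t+1}=F(\m U^t;\Gam^t)$, row by row
\State $\m Z^{t+1}=\m Y-\cA(\hat{\m X}^{t+1})+\frac1R\m Z^t(\m S^t)^{-1}\m E^{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{State Evolution}
Starting from $\m E^0=\eps D(\Sx)$, define
\begin{equation}\label{eq:se}
\begin{gathered}
\m S^t=\Sw+\tfrac1R\m E^t,\qquad \Gam^t=D\big((\m S^t)^{-1}\big),\\
\m E^{t+1}=D\big(\cE(\Gam^t)\big).
\end{gathered}
\end{equation}
All these matrices are positive definite. The following lemma is derived in Appendix~\ref{app:se}.

\begin{lemma}\label{lem:se}
For every $\Sw\succeq\m 0$, of any rank, and every fixed $t$, the error $\frac1N\|\hat{\m X}^t-\m X\|_F^2$ converges in probability to $\MSE^t:=\tr\m E^t$.
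\end{lemma}

The DCS recursion of \cite{hannak} has $D(\m S^t)^{-1}$ in place of $\Gam^t$. Since $D(\m S^{-1})\succeq D(\m S)^{-1}$ and $\cE$ is nonincreasing, \eqref{eq:se} is never worse. The effective noise covariance in \cite{hannak} stays above $D(\Sw)$, which causes an error floor whenever $\Sw\ne\m 0$.

\section{Threshold for Exact Recovery}\label{sec:threshold}

\subsection{The Noise Index}
Let $\cW\subset\RR^B$ be the range of $\Sw$, and let $q=B-r$. Choose $\m P=(\m P_1,\dots,\m P_G)\in\RR^{q\times B}$ with kernel $\cW$. The noise-free part of \eqref{eq:model} is
\begin{equation}\label{eq:clean}
\m Y\m P^T=\sum_{j=1}^G\m A_j\m X_j\m P_j^T.
\end{equation}
We call a subspace of $\RR^B$ \emph{split} if it has the form $\cU=\cU_1\oplus\dots\oplus\cU_G$ with $\cU_j\subset\RR^{B_j}$. If the rows of $\m H$ lie in a split subspace, so do the rows of $\cA(\m H)$. Equations can therefore be counted within each split subspace, which leads to the \emph{noise index}
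\begin{equation}\label{eq:alpha}
\alpha=\max_{\cU\ne\{\m 0\}\text{ split}}\ \frac{\dim\cU}{\dim\cU-\dim(\cU\cap\cW)}.
\end{equation}
The denominator equals $\dim\m P\cU$. Taking $\cU=\RR^B$ gives the counting bound $\alpha\ge B/q$. The index is finite if and only if every $\m P_j$ is injective, that is, if no nonzero vector of $\cW$ is confined to one group.

\subsection{Sharp Threshold}
The next result, proved in Appendix~\ref{app:threshold}, shows that split subspaces are the only obstruction.

\begin{theorem}\label{thm:threshold}
(a) Let $\alpha<\infty$, let $\m X$ be any fixed matrix with $k$ nonzero rows, and let $M>\alpha k+B^2/4$. Almost surely, $\m X$ is the only solution of \eqref{eq:clean} with at most $k$ nonzero rows. In particular, for the BG prior and $R>\eps\alpha$, the sparsest solution equals $\m X$ with probability tending to one.

(b) For the BG prior and $R<\eps\alpha$, every estimator satisfies
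\[
\liminf_{N\to\infty}\tfrac1N\Exp\|\hat{\m X}-\m X\|_F^2>0,
\]
even if it is given the support. This also holds for any deterministic matrices $\m A_j$ with bounded spectral norms.
\end{theorem}

\subsection{The Index as a Spectral Norm}
Let $\alpha<\infty$. For a $q\times q$ matrix $\m Q\succ\m 0$, the projection onto the range of $\m Q^{1/2}\m P_j$ is
\[
\Proj_j(\m Q)=\m Q^{1/2}\m P_j(\m P_j^T\m Q\m P_j)^{-1}\m P_j^T\m Q^{1/2}.
\]
Both the gaps in the threshold and the convergence of BAMP rest on the following identity (Appendix~\ref{app:scale}).

\begin{lemma}\label{lem:scale}
If $\alpha<\infty$, then $\alpha=\inf_{\m Q\succ\m 0}\big\|\sum_j\Proj_j(\m Q)\big\|$.
\end{lemma}

\section{Forbidden Thresholds}\label{sec:values}

\subsection{Permitted Values}
Define
\[
\cS_1=\{1\},\quad \cS_2=\{1,2\},\quad \cS_3=\{1,\tfrac32,2,3\}.
\]
For $G\ge4$, let $a_\pm=\frac12\big(G\pm\sqrt{G^2-4G}\big)$ and
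\begin{equation}\label{eq:seq}
a_0=0,\quad a_1=1,\quad a_{i+2}=1+\frac1{G-1-a_i}.
\end{equation}
This sequence increases to $a_-$. We set
\[
\cS_G=\{a_i\}_{i\ge1}\cup\big([a_-,a_+]\cap\mathbb{Q}\big)\cup\{G-a_i\}_{i\ge0}.
\]
These are the positive rational points of the set found in \cite{krs}. For example,
\begin{align*}
\cS_4&=\{1,\tfrac43,\tfrac32,\tfrac85,\dots\}\cup\{2\}\cup\{\dots,\tfrac52,\tfrac83,3,4\},\\
\cS_5&=\{1,\tfrac54,\tfrac43,\tfrac{15}{11},\dots\}\cup\big(\big[\tfrac{5-\sqrt5}2,\tfrac{5+\sqrt5}2\big]\cap\mathbb{Q}\big)\\
&\qquad\cup\{\dots,\tfrac{11}3,\tfrac{15}4,4,5\}.
\end{align*}

\begin{theorem}\label{thm:values}
Fix $G$. As $B$, the grouping, and $\Sw$ vary, the set of finite values of $\alpha$ is exactly $\cS_G$.
\end{theorem}

The proof is in Appendix~\ref{app:values}. With three matrices, for instance, a system that permits exact recovery at rate $1.9\eps$ also permits it at every rate above $1.5\eps$. For $G\ge2$, any nonzero noise raises the threshold by a factor of at least $G/(G-1)$.

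\subsection{Number of Matrices}
Theorem~\ref{thm:values} improves the counting bound to
\begin{equation}\label{eq:round}
\alpha\ \ge\ a^*:=\min\Big\{a\in\cS_G:\ a\ge\frac B{B-r}\Big\},
\end{equation}
where $\min\emptyset=\infty$. Appendix~\ref{app:generic} shows that equal groups typically attain this bound.

\begin{theorem}\label{thm:generic}
Let all groups have size $B/G$. For almost every $r$-dimensional subspace $\cW$ (in the rotation-invariant measure), $\alpha=a^*$. In particular, $\alpha=B/(B-r)$ if $G=B$ or if
\begin{equation}\label{eq:enough}
G\,r(B-r)\ge B^2.
\end{equation}
\end{theorem}

Condition \eqref{eq:enough} depends on $B$ only through $r/B$. For $0.28\le r/B\le0.72$ and generic noise, five equal groups have the same threshold as fully independent matrices.

\section{BAMP Dynamics}\label{sec:dynamics}
The decoder in Theorem~\ref{thm:threshold} searches over supports. We now show that BAMP reaches the same threshold, in the sense of vanishing MSE. Let
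\[
\ell=2+\ln(1/\eps).
\]

\begin{theorem}\label{thm:amp}
Let $R>\eps\alpha$. Assume that $B\ge12\ell$, or else that $R>\eps(B+4\ell)/(B-r)$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}(\MSE^t)^{1/t}=\frac{\eps\alpha}R<1.
\end{equation}
If $\Sw$ is replaced by $\Sw+\sigma^2\m I$ in the model and in the algorithm, then $\lim_t\MSE^t=O(\sigma^2)$ as $\sigma\to0$.
\end{theorem}

For $R<\eps\alpha$, the error floor of Theorem~\ref{thm:threshold}(b) persists when white noise is added. Thus, for $B\ge12\ell$, the rate $\eps\alpha$ also separates bounded from unbounded sensitivity to white noise.

The proof (Appendix~\ref{app:amp}) has two phases. First, a trace inequality forces the effective signal-to-noise ratio to diverge in at least one direction. One such direction reveals the common support. The SE then behaves like the scaling iteration for Brascamp--Lieb data \cite{ggow}, and Lemma~\ref{lem:scale} gives a norm in which it contracts. The required properties of the denoiser are as follows (Appendix~\ref{app:den}).

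\begin{lemma}\label{lem:den}
For $\Gam\succ\m 0$, write
\[
\cE(\Gam)=\eps(\Sx^{-1}+\Gam)^{-1}+\boldsymbol\Delta,\qquad \delta(\Gam)=\tr(\Gam\boldsymbol\Delta).
\]
Then $\boldsymbol\Delta\succeq\m 0$, and
\begin{enumerate}
\item[(i)] $\delta(\Gam)\to0$ uniformly as $\|\Gam\|\to\infty$;
\item[(ii)] $\tr(\Gam\cE(\Gam))\le\eps(B+4\ell)$;
\item[(iii)] $\tr(\Gam\cE(\Gam))\le\eps B$ if $B\ge12\ell$.
\end{enumerate}
\end{lemma}

We have not optimized the constant $12$, but this algorithm does need a logarithmic number of channels. Let $G=1$, $\Sx=\m I$, and $\Sw=\m 0$, so that $\alpha=1$. We show at the end of Appendix~\ref{app:amp} that if $4^B\eps\le2^{-7}$ and $R\le1.05\eps$, then $\MSE^t\ge\eps B/2$ for all $t$.

\section{Multichannel Examples}\label{sec:examples}
Consider three color channels measured with Gaussian matrices, and one source of stray light that reaches all three sensors. Then $r=1$, and the thresholds for one, two, and three matrices are $\infty$, $2\eps$, and $3\eps/2$.

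Table~\ref{tab} evaluates Theorem~\ref{thm:generic} for $60$ spectral bands. An additional matrix does not always help. At $r=22$ the third matrix leaves the threshold unchanged, and at $r=14$ the fifth does. For $\eps\ge0.05$ we have $12\ell<60$, so BAMP attains every finite entry of the table.

\begin{table}[t]
\centering
\caption{Noise index $\alpha$ for $B=60$, equal groups, and a generic noise subspace of dimension $r$.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
$r$ & $G=2$ & $3$ & $4$ & $5$ & $6$ & $60$\\
\midrule
$1$ & $2$ & $3/2$ & $4/3$ & $5/4$ & $6/5$ & $60/59$\\
$14$ & $2$ & $3/2$ & $4/3$ & $4/3$ & $30/23$ & $30/23$\\
$22$ & $2$ & $2$ & $8/5$ & $30/19$ & $30/19$ & $30/19$\\
$37$ & $\infty$ & $3$ & $8/3$ & $60/23$ & $60/23$ & $60/23$\\
$46$ & $\infty$ & $\infty$ & $\infty$ & $5$ & $30/7$ & $30/7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
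For jointly sparse BG signals in rank-deficient Gaussian noise, the number of distinct Gaussian matrices restricts the recovery threshold to an explicit set. Equal groups and generic noise give the best value that this set and the counting bound allow. With at least $24+12\ln(1/\eps)$ channels, BAMP with a weighted residual converges at every rate above the threshold. We have not treated the boundary case $R=\eps\alpha$, the exact BAMP threshold for small $B$, the minimum MSE below the threshold, or singular signal covariances.

\appendix

\subsection{Derivation of the State Evolution}\label{app:se}
We use the SE theorem for matrix-valued iterates and non-separable nonlinearities \cite{gb}, which extends \cite{bmn}. For one rectangular matrix it reads as follows.

Let $\bar{\m A}\in\RR^{M\times n}$ have i.i.d.\ $\cN(0,1/M)$ entries, where $n/M$ has a finite positive limit. Let $f_t$ and $g_t$ be deterministic self-maps of $\RR^{n\times B}$ and $\RR^{M\times B}$, Lipschitz uniformly in $n$, with $f_0$ constant and $g_{-1}=0$. Assume that $\frac1M\Exp f_s(\bXi)^Tf_t(\bXi')$ has a finite limit whenever $(\bXi,\bXi')$ has i.i.d.\ centered Gaussian rows, and likewise for $g_s,g_t$. Define recursively Gaussian matrices $\tilde{\m V}^t$ and $\tilde\bXi^{t+1}$ with i.i.d.\ centered rows of covariances
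\[
\lim\tfrac1M\Exp f_t(\tilde\bXi^t)^Tf_t(\tilde\bXi^t),\quad
\lim\tfrac1M\Exp g_t(\tilde{\m V}^t)^Tg_t(\tilde{\m V}^t),
\]
respectively. Let $\m J_{f,t}$ be $1/M$ times the sum over $i$ of the expected Jacobian of row $i$ of $f_t$ with respect to row $i$ of its argument, at $\tilde\bXi^t$. Define $\m J_{g,t}$ in the same way. Consider
\begin{align*}
\m V^t&=\bar{\m A}f_t(\bXi^t)-g_{t-1}(\m V^{t-1})\m J_{f,t}^T,\\
\bXi^{t+1}&=\bar{\m A}^Tg_t(\m V^t)-f_t(\bXi^t)\m J_{g,t}^T.
\end{align*}
Then, for fixed $t$, any uniformly pseudo-Lipschitz function of $\bXi^t$, such as $\frac1M\|f_t(\bXi^t)\|_F^2$, differs from its expectation at $\tilde\bXi^t$ by a term that tends to zero in probability.

We condition on $\m X$ and $\m W$ and take $\bar{\m A}=(\m A_1,\dots,\m A_G)$, so $n=GN$. Divide $\bXi$ into blocks $\bXi_{ij}\in\RR^{N\times B_j}$. Let $f_0$ be block diagonal with blocks $\m X_j$. Let $f_{t+1}(\bXi)$ be block diagonal, with blocks equal to the $G$ column groups of
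\[
\m X-F\big(\m X+(\bXi_{11},\dots,\bXi_{GG});\Gam^t\big).
\]
Finally, let $g_t(\m V)=(\m V+\m W)\m K^t$ with $\m K^t=(\m S^t)^{-1}(\Gam^t)^{-1}$.

The Jacobian of $F$ is the posterior covariance times $\Gam$ \cite[App.~D]{hannak}. This covariance, given in \eqref{eq:post} below, is bounded, because the posterior probability of $\vec{\m x}=\m 0$ has Gaussian decay in $\vec{\m u}$. Hence $F$ is Lipschitz. The required limits exist almost surely by the law of large numbers.

We now argue by induction on $t$. The rows of $\tilde{\m V}^t$ have covariance $\m E^t/R$. The rows of $\tilde\bXi^{t+1}$ therefore have covariance $(\m K^t)^T\m S^t\m K^t$, whose diagonal blocks are those of $(\Gam^t)^{-1}$. The blocks $\tilde\bXi^{t+1}_{jj}$ occupy disjoint rows and are thus independent. So the input noise of $F$ has covariance $(\Gam^t)^{-1}$, and $\frac1M\Exp f_{t+1}^Tf_{t+1}\to\m E^{t+1}/R$.

Moreover, $\m J_{g,t}^T=\m K^t$ and $\m J_{f,t+1}^T\to-\Gam^t\m E^{t+1}/R$. Replacing these matrices by their limits changes each iterate by $o(\sqrt N)$ in norm, since the maps are Lipschitz and $\|\bar{\m A}\|$ is bounded with high probability. Because $D(\m K^t)=\m I$, the resulting recursion is Algorithm~\ref{alg}, with $\m Z^t=\m V^t+\m W$ and $\m U_j^t=\m X_j+\bXi^{t+1}_{jj}$. This proves Lemma~\ref{lem:se}.

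\subsection{Proof of the Recovery Threshold}\label{app:threshold}
\emph{Part (a).} We use standard facts on semialgebraic dimension \cite{bcr}. A semialgebraic map does not increase dimension, and the dimension of its domain is at most that of its image plus that of its largest fiber. A set of less than full dimension is Lebesgue null.

Fix a set $\Omega'$ of $k$ row indices. Consider the differences $\m H=\m X-\m X'\ne\m 0$ with $\m X'$ supported in $\Omega'$. Let $\cU_j$ be the row space of $\m H_j$, and let $\cU=\bigoplus_j\cU_j$. Divide the differences into finitely many semialgebraic classes according to $e_j=\dim\cU_j$ and $w=\dim\m P\cU$. By \eqref{eq:alpha}, $w\ge1$ and $\sum_je_j\le\alpha w$.

Within a class, $(\cU_1,\dots,\cU_G)$ varies in a product of Grassmannians of dimension $\sum_je_j(B_j-e_j)\le B^2/4$. Given these subspaces, the $k$ rows of $\m H$ in $\Omega'$ lie in $\cU$, and the other rows are those of $\m X$. The class thus has dimension at most $B^2/4+k\alpha w$.

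Fix $\m H$ in the class. As the $m$th rows of $\m A_1,\dots,\m A_G$ vary, the $m$th row of $\sum_j\m A_j\m H_j\m P_j^T$ ranges over $\m P\cU$. The vanishing of this sum therefore imposes $Mw$ independent linear conditions on the matrices. The pairs $(\m H,(\m A_j)_j)$ for which it vanishes form a set of dimension at most
\[
GMN-w(M-\alpha k)+B^2/4<GMN.
\]
The matrices that occur in such a pair form a null set. A finite union over classes and sets $\Omega'$ completes the proof. For the BG prior, condition on $\m X$ and use $k/N\to\eps$.

\emph{Part (b).} Choose a split $\cU$ with $\eps\dim\cU>R\dim\m P\cU$. Condition on the matrices and on the support $\Omega$. Let $\mathcal K$ be the space of all $\m H$ that are supported in $\Omega$, have rows in $\cU$, and satisfy $\cA(\m H)\m P^T=\m 0$. For $\m H$ with rows in $\cU$, the rows of $\cA(\m H)\m P^T$ lie in $\m P\cU$. Hence
\[
\dim\mathcal K\ge|\Omega|\dim\cU-M\dim\m P\cU\ge cN
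\]
with probability tending to one, for some $c>0$.

On matrices supported in $\Omega$, use the inner product $\tr(\m H\Sx^{-1}\m H'^T)$, for which $\m X$ is standard Gaussian. Reveal the component of $\m X$ orthogonal to $\mathcal K$. The remaining component $\m H$ is observed through $\cA(\m H)+\m W$. All rows of this matrix lie in $\cW$, where the noise is nondegenerate. After whitening, we observe a standard Gaussian vector in $\mathcal K$ through a linear map $\m L$ in white noise, with
\[
\|\m L\|^2\le\|\Sx\|\,\|\Sw^+\|\max_j\|\m A_j\|^2.
\]
The posterior covariance is $(\m I+\m L^T\m L)^{-1}$. The conditional squared error is therefore at least
\[
\lambda_{\min}(\Sx)\dim\mathcal K\,/\,(1+\|\m L\|^2).
\]
The norms $\|\m A_j\|$ are bounded with probability tending to one, and the claim follows.

\subsection{Proof of the Spectral Formula}\label{app:scale}
Let $\cU$ be split, and let $\Proj$ project onto a subspace $\cV\supset\m Q^{1/2}\m P\cU$. The ranges of $\Proj$ and $\Proj_j(\m Q)$ share a subspace of dimension $\dim\cU_j$, so $\tr(\Proj\Proj_j(\m Q))\ge\dim\cU_j$. Summing over $j$ gives
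\begin{equation}\label{eq:easy}
\dim\cU\le\Big\|\sum_j\Proj_j(\m Q)\Big\|\dim\cV.
\end{equation}
Hence $\alpha$ is at most the infimum. Inequality \eqref{eq:easy} holds for complex subspaces as well.

For the converse, fix $a>\alpha$ and consider
\[
\Psi(\m Q)=\sum_j\ln\det(\m P_j^T\m Q\m P_j)-a\ln\det\m Q+\tr\m Q.
\]
At a stationary point, $\sum_j\Proj_j(\m Q)=a\m I-\m Q\prec a\m I$. It thus suffices to show that $\Psi$ has a minimizer.

Call index sets $I_j\subset\{1,\dots,q\}$ with $|I_j|=B_j$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_j|I_j\cap\{i+1,\dots,q\}|\le\alpha(q-i),\quad 0\le i<q.
\end{equation}
For an orthogonal matrix $\m O$, let $m_j(\m O,I_j)$ be the squared minor of $\m O^T\m P_j$ on the rows $I_j$.

For each $\m O$, some admissible family has all these minors nonzero. Indeed, let $I_j$ index the rows of $\m O^T\m P_j$ that are not in the span of earlier rows. Then $|I_j\cap\{i+1,\dots,q\}|$ is the dimension of the kernel $\cU_j$ of the first $i$ rows. The split space $\cU=\bigoplus_j\cU_j$ has $\dim\m P\cU\le q-i$, so \eqref{eq:alpha} gives \eqref{eq:adm}. By continuity and compactness,
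\[
c_0=\min_{\m O}\ \max_{(I_j)\text{ admissible}}\ \prod_jm_j(\m O,I_j)>0.
\]

Write $\m Q=\m O\diag(\lambda_i)\m O^T$ with $\lambda_1\ge\dots\ge\lambda_q$. The numbers $x_i=\max\{0,-\ln\lambda_i\}$ are nonnegative and nondecreasing. Summation by parts and \eqref{eq:adm} give $\sum_j\sum_{i\in I_j}x_i\le\alpha\sum_ix_i$ for every admissible family. By the Cauchy--Binet formula,
\[
\det(\m P_j^T\m Q\m P_j)\ge m_j(\m O,I_j)\prod_{i\in I_j}\lambda_i.
\]
Therefore
\[
\Psi(\m Q)\ge\ln c_0+\sum_i(\lambda_i-a\ln\lambda_i-\alpha x_i).
\]
Since $a>\alpha$, each summand is bounded below and tends to infinity as $\lambda_i\to0$ or $\lambda_i\to\infty$. So $\Psi$ has a minimizer, which proves Lemma~\ref{lem:scale}.

\subsection{Proof of the Gaps}\label{app:values}
Call $a$ \emph{tight} if $a\m I_p=\Proj_1+\dots+\Proj_G$ for some $p\ge1$ and real projections $\Proj_j$, which may be zero.

\emph{Every finite index is tight.} Let $\cU$ attain the maximum in \eqref{eq:alpha}, and let $p=\dim\m P\cU$. The restricted map $\m P:\cU\to\m P\cU$ also has index $\alpha$. For each $a>\alpha$, Lemma~\ref{lem:scale} gives projections on $\RR^p$ of ranks $\dim\cU_j$ whose sum is at most $a\m I$. Let $a\downarrow\alpha$ and pass to a convergent subsequence. The limiting sum is at most $\alpha\m I$ and has trace $\dim\cU=\alpha p$. Hence it equals $\alpha\m I$.

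\emph{Two operations} \cite{krs,casazza}. Suppose that projections of ranks $d_j$ sum to $a\m I_p$.

(C) The complements $\m I-\Proj_j$ have ranks $p-d_j$ and sum to $(G-a)\m I_p$.

(N) Let $a>1$ and $n=\sum_jd_j=ap$. Write $\Proj_j=\m C_j\m C_j^T$, where $\m C_j$ has orthonormal columns, and let $\m C=(\m C_1,\dots,\m C_G)$. Then $\m I_n-\m C^T\m C/a$ is a projection of rank $n-p$ with diagonal blocks $(1-1/a)\m I$. Factor it as $(1-1/a)\tilde{\m C}^T\tilde{\m C}$, where $\tilde{\m C}$ has $n-p$ rows. The matrices $\tilde{\m C}_j\tilde{\m C}_j^T$ are projections of ranks $d_j$ that sum to $\frac a{a-1}\m I_{n-p}$.

\emph{Exclusion.} Tight numbers are rational, lie in $[0,G]$, and avoid $(0,1)$. This settles $G=1$. Let $G\ge2$ and $\phi(x)=1+1/(G-1-x)$. If $a>1$ is tight, then (N) followed by (C) shows that
\[
\phi^{-1}(a)=G-\frac a{a-1}
\]
is tight, hence nonnegative. So $(1,\frac G{G-1})$ contains no tight number. Together with the symmetry (C), this settles $G=2$ and $G=3$.

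For $G\ge4$, the map $\phi$ is increasing on $[0,a_-]$, and its fixed points are $a_\pm$. Since $a_0<a_1<a_2=\phi(0)<a_-$, the sequence \eqref{eq:seq} increases strictly to $a_-$. We have excluded $(a_0,a_1)$ and $(a_1,a_2)$. As $\phi^{-1}$ maps $(a_{i+2},a_{i+3})$ onto $(a_i,a_{i+1})$, induction excludes all these intervals, and (C) excludes their reflections. Thus every finite index lies in $\cS_G$.

\emph{Attainment.} Given $m/n\in\cS_G$, apply Theorem~\ref{thm:generic} with $B=Gm$ and $B-r=Gn$. The proof of that theorem uses only the parts established above. This proves Theorem~\ref{thm:values}.

\subsection{Generic Noise Subspaces}\label{app:generic}
Let $d=B/G$ and $\mu=B/q$. By \eqref{eq:round}, it suffices to prove $\alpha\le a^*$ for almost every $\m P$. We may assume $\mu\le G$, that is, $d\le q$. For $G=1$ this forces $r=0$ and $\alpha=1$, so let $G\ge2$.

For integers $e_j,w$ with $\sum_je_j>a^*w$, consider the tuples $(\m P,\cU_1,\dots,\cU_G,\cV)$ with $\m P\in\mathbb C^{q\times B}$ and complex subspaces satisfying
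\begin{equation}\label{eq:inc}
\dim\cU_j=e_j,\quad\dim\cV=w,\quad \m P_j\cU_j\subset\cV.
\end{equation}
Let $\mathcal Z$ be the set of all $\m P$ that occur for some such integers. Grassmannians are projective varieties, so $\mathcal Z$ is Zariski closed. If it is a proper subset of $\mathbb C^{q\times B}$, its real points form a null set, and every other real $\m P$ of rank $q$ has $\alpha\le a^*$. We show that $\mathcal Z$ is proper.

\emph{Case 1: $\mu(G-\mu)\ge G$.} This means that $G\ge4$ and $\mu\in[a_-,a_+]$, so $a^*=\mu$. The tuples \eqref{eq:inc} form a variety of dimension
\[
qB+w(q-w)-\sum_jh(e_j),\quad h(e)=e(e+q-w-d),
\]
because the subspaces contribute $w(q-w)+\sum_je_j(d-e_j)$ parameters and impose $\sum_je_j(q-w)$ independent linear conditions on $\m P$. At $e_0=dw/q$, the two factors of $h$ are $e_0\ge0$ and $(q-w)(q-d)/q\ge0$. So $h$ is strictly increasing beyond $e_0$. The mean of the $e_j$ exceeds $e_0$, and convexity gives
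\[
\sum_jh(e_j)>Gh(e_0)=w(q-w)\frac{\mu(G-\mu)}G\ge w(q-w).
\]
Hence $\dim\mathcal Z<qB$.

\emph{Case 2: $\mu(G-\mu)<G$.} Now $\mu$ or $G-\mu$ lies in some interval $[a_i,a_{i+1}]$. For $G=2$ we use only $a_0,a_1$, and for $G=3$ only $a_0,a_1$ and $a_2=3/2$.

Say that $(d',q')$ is a \emph{tight type} if $G$ projections of rank $d'$ on $\RR^{q'}$ sum to $(Gd'/q')\m I$. The types $\m v_0=(0,1)$ and $\m v_1=(1,G)$ are tight. Applying (C) and then (N) acts on types by
\[
\Phi(d',q')=\big(q'-d',\ G(q'-d')-q'\big).
\]
Hence the recursion $\m v_{i+2}=\Phi\m v_i$ gives a tight type $\m v_i$ with sum $a_i\m I$ for each $a_i$ that we use. We have $\det\Phi=1$ and $\det(\m v_0,\m v_1)=\det(\m v_1,\Phi\m v_0)=-1$. Consecutive types thus form a basis of $\mathbb Z^2$.

If $\mu\in[a_i,a_{i+1}]$, then $(d,q)$ lies in the cone spanned by $\m v_i$ and $\m v_{i+1}$, so it is a nonnegative integer combination of them. The corresponding direct sum consists of $G$ projections of rank $d$ on $\RR^q$. Their sum has norm $a_i$ if $\mu=a_i$ and norm $a_{i+1}$ otherwise, which is $a^*$ in both cases. If $G-\mu\in[a_i,a_{i+1}]$, apply this construction to $(q-d,q)$ and take complements. The sum again has norm $a^*$. Let the columns of $\m P_j$ be an orthonormal basis for the range of the $j$th projection. By \eqref{eq:easy} with $\m Q=\m I$, we have $\m P\notin\mathcal Z$.

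Finally, \eqref{eq:enough} is the condition of Case~1. For $G=B$ it holds when $2\le r\le B-2$. The remaining ranks give $\mu\in\{1,\frac G{G-1},G\}\subset\cS_G$. This proves Theorem~\ref{thm:generic}.

\subsection{Bounds for the BG Denoiser}\label{app:den}
Given $\vec{\m u}$, let $\pi$ be the posterior probability of $\vec{\m x}\ne\m 0$, and let $\vec{\m m}$ be the posterior mean on that event. The posterior covariance is
\begin{equation}\label{eq:post}
\pi(\Sx^{-1}+\Gam)^{-1}+\pi(1-\pi)\vec{\m m}\vec{\m m}^T.
\end{equation}
Since $\Exp\pi=\eps$, we get $\boldsymbol\Delta=\Exp\{\pi(1-\pi)\vec{\m m}\vec{\m m}^T\}\succeq\m 0$.

Following \cite{hannak}, change coordinates so that the noise covariance is $\m I$ and the signal covariance is $\diag(\gamma_b)$. The $\gamma_b$ are the eigenvalues of $\Sx\Gam$. Let $\nu_b=1/(1+\gamma_b)$, with mean $\bar\nu$. Let $p_0$ and $p_1$ be the densities of $\cN(\m 0,\m I)$ and $\cN(\m 0,\diag(1+\gamma_b))$. Then
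\begin{gather}
\tr(\Gam\cE(\Gam))=\eps B(1-\bar\nu)+\delta,\label{eq:trace}\\
\delta=\int\frac{(1-\eps)p_0\,\eps p_1}{(1-\eps)p_0+\eps p_1}\sum_b(1-\nu_b)^2z_b^2\,d\m z.\nonumber
\end{gather}
For $0<s<1$, the fraction is at most $p_0^s(\eps p_1)^{1-s}$. Gaussian integration gives
\begin{equation}\label{eq:chern}
\delta\le\eps^{1-s}e^{-\sum_bc_s(\gamma_b)}\sum_bd_s(\gamma_b),
\end{equation}
where
\[
c_s(\gamma)=\frac12\ln\frac{1+s\gamma}{(1+\gamma)^s},\quad
d_s(\gamma)=\frac{\gamma^2}{(1+\gamma)(1+s\gamma)}.
\]

For $s=1/2$, the inequality $xy/(x+y)\le\frac12\sqrt{xy}$ improves \eqref{eq:chern} by a factor of two. Since $d_{1/2}\le2$, we obtain
\begin{equation}\label{eq:bhat}
\delta\le\sqrt\eps\,B\prod_b\beta(\nu_b)^{1/4},\qquad\beta(\nu)=\frac{4\nu}{(1+\nu)^2}\le1.
\end{equation}
This proves (i), because $\max_b\gamma_b\ge\lambda_{\min}(\Sx)\|\Gam\|$.

Next,
\[
c_s(\gamma)=\int_0^\gamma\frac{s(1-s)x\,dx}{2(1+x)(1+sx)}\ge\frac{s(1-s)}4d_s(\gamma).
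\]
Insert this into \eqref{eq:chern}, use $xe^{-x}\le1/e$, and take $s=1/\ell<1/2$. Then $\eps^{-s}=e^{1-2s}$, so
\[
\delta\le4\eps\ell\,\frac{e^{-2s}}{1-s}\le4\eps\ell.
\]
With \eqref{eq:trace}, this proves (ii).

For (iii) we need $\delta\le\eps B\bar\nu$. If $\bar\nu\ge1/3$, this follows from $4\ell\le B/3$. Let $\bar\nu<1/3$. The function $\ln\beta$ is concave and increasing on $(0,1]$, with $\beta(1/3)=3/4$ and $\beta(\nu)\le4\nu$. So \eqref{eq:bhat} gives
\[
\delta\le\sqrt\eps\,B\,\beta(\bar\nu)^{B/4}\le4\sqrt\eps\,B\bar\nu\,(3/4)^{B/4-1}.
\]
Here $B/4-1\ge5+3\ln(1/\eps)$. Since $4(3/4)^5<1$ and $(3/4)^3<e^{-1/2}$, the right side is at most $\eps B\bar\nu$. This proves Lemma~\ref{lem:den}.

\subsection{Convergence of BAMP}\label{app:amp}
The map $\cE$ is continuous. It is nonincreasing in the semidefinite order, because a smaller precision corresponds to adding independent noise. As $\m E^1\preceq\m E^0$, induction shows that $\m E^t$ decreases and $\Gam^t$ increases, for any noise covariance. We write $\m E_j^t$ and $\Gam_j^t$ for their diagonal blocks.

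\emph{Step 1: $\|\Gam^t\|\to\infty$ when $\sigma=0$.} Otherwise, \eqref{eq:se} converges to a fixed point $(\m E,\Gam)$ with $\m E\succ\m 0$. Both matrices are block diagonal, so
\begin{align*}
\tr(\Gam\cE(\Gam))&=\tr(\Gam\m E)=\tr\big((\Sw+\m E/R)^{-1}\m E\big)\\
&=R\tr\big[(\m I+R\m E^{-1/2}\Sw\m E^{-1/2})^{-1}\big]\ge Rq.
\end{align*}
The last step holds because $\Sw$ has a kernel of dimension $q$. If $B\ge12\ell$, this contradicts Lemma~\ref{lem:den}(iii), since $Rq>\eps\alpha q\ge\eps B$. Under the alternative assumption, it contradicts Lemma~\ref{lem:den}(ii).

\emph{Step 2: contraction.} Fix $\eps'>\eps$ and $a>\alpha$ with $\theta=\eps'a/R<1$. By Lemma~\ref{lem:den}(i), there is a $\kappa$ such that $\|\Gam\|>\kappa$ implies
\[
\cE(\Gam)\preceq(\eps+\delta(\Gam))\Gam^{-1}\preceq\eps'\Gam^{-1}.
\]
By Step~1, $\|\Gam^{t_0}\|>\kappa$ for some $t_0$. By continuity this also holds for all small $\sigma$, and by monotonicity it holds for all $t\ge t_0$. For these $t$ and $\sigma$, we have $\m E^{t+1}\preceq\eps'(\Gam^t)^{-1}$.

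By Lemma~\ref{lem:scale}, there is a $\m Q\succ\m 0$ with
\begin{equation}\label{eq:Q}
\sum_j\m P_j(\m P_j^T\m Q\m P_j)^{-1}\m P_j^T\preceq a\m Q^{-1}.
\end{equation}
Let $c_t$ be the smallest number with $\m P\m S^t\m P^T\preceq c_t\m Q^{-1}$. Then
\[
(\m S^t)^{-1}\succeq\m P^T(\m P\m S^t\m P^T)^{-1}\m P\succeq\m P^T\m Q\m P/c_t.
\]
Taking diagonal blocks gives, for $t\ge t_0$,
\begin{equation}\label{eq:blocks}
\Gam_j^t\succeq\frac{\m P_j^T\m Q\m P_j}{c_t},\quad
\m E_j^{t+1}\preceq\eps'c_t(\m P_j^T\m Q\m P_j)^{-1}.
\end{equation}
Since $\m P\Sw=\m 0$,
\[
\m P\m S^{t+1}\m P^T=\sigma^2\m P\m P^T+\frac1R\sum_j\m P_j\m E_j^{t+1}\m P_j^T.
\]
Now \eqref{eq:Q} and \eqref{eq:blocks} yield
\[
c_{t+1}\le\theta c_t+\sigma^2\|\m Q^{1/2}\m P\|^2.
\]
With \eqref{eq:blocks}, this proves $\lim_t\MSE^t=O(\sigma^2)$. For $\sigma=0$ it gives $\limsup_t(\MSE^t)^{1/t}\le\theta$, and $\theta$ can be arbitrarily close to $\eps\alpha/R$.

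\emph{Step 3: matching lower bound.} Let $\sigma=0$. By \eqref{eq:blocks}, $\m E^t\to\m 0$ and $\lambda_{\min}(\Gam^t)\to\infty$. Since $\boldsymbol\Delta\succeq\m 0$ in Lemma~\ref{lem:den},
\begin{equation}\label{eq:low}
\m E^t\succeq(\eps-o(1))(\Gam^{t-1})^{-1}.
\end{equation}
Let $\cU$ attain the maximum in \eqref{eq:alpha}, and let $e=\dim\cU$. Let $\m J$ be block diagonal with orthonormal columns that span $\cU$. Choose a basis $\m v_1,\dots,\m v_e$ of $\cU$ that is orthonormal for the form $(\m E^t)^{-1}$ and begins with a basis of $\cU\cap\cW$. Block diagonality gives
\[
\tr\big[(\m J^T(\m E^t)^{-1}\m J)^{-1}\m J^T\Gam^t\m J\big]=\sum_i\m v_i^T(\m S^t)^{-1}\m v_i.
\]
For $\m v_i\in\cW$, the bound $\m S^t\succeq\Sw$ shows that the $i$th term is at most $\m v_i^T\Sw^+\m v_i\le\|\Sw^+\|\|\m E^t\|=o(1)$. Each of the other $e/\alpha$ terms is at most $R$, because $\m S^t\succeq\m E^t/R$. By \eqref{eq:low},
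\[
\frac1e\tr\big[(\m J^T\Gam^{t-1}\m J)^{-1}\m J^T\Gam^t\m J\big]\le\frac R{\eps\alpha}+o(1).
\]
By the inequality of arithmetic and geometric means, $\det(\m J^T\Gam^t\m J)^{1/e}$ grows by at most this factor per iteration. This quantity is at least $\lambda_{\min}(\Gam^t)$. Hence \eqref{eq:low} gives $\liminf_t(\MSE^t)^{1/t}\ge\eps\alpha/R$, which completes the proof of Theorem~\ref{thm:amp}.

\emph{Few channels.} Let $G=1$, $\Sx=\m I$, and $\Sw=\m 0$. By symmetry, $\cE(\gamma\m I)=m(\gamma)\m I$ for a nonincreasing function $m$. The SE becomes $\gamma^0=R/\eps$ and $\gamma^{t+1}=R/m(\gamma^t)$.

At $\gamma=2$, an active row gives $\vec{\m u}=\sqrt{3/2}\,\m z$ with $\m z\sim\cN(\m 0,\m I)$, and $\|\vec{\m m}\|^2=\frac23\|\m z\|^2$. For $\eps\le1/2$, the posterior odds of activity are at most $2\eps e^{\|\m z\|^2}$, so $\pi\le(2\eps)^{1/4}e^{\|\m z\|^2/4}$. Therefore
\[
\frac{m(2)}\eps=1-\frac2{3B}\Exp_{\m z}\{\pi\|\m z\|^2\}\ge1-\frac43(2\eps\,4^B)^{1/4}.
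\]
If $4^B\eps\le2^{-7}$, the right side exceeds $0.525$. For $R\le1.05\eps$, induction then gives $\gamma^t\le2$ and $\MSE^t\ge\eps B/2$ for all $t$.

\begin{thebibliography}{99}
\bibitem{wu} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{baron} D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403.
\bibitem{dmm} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol.~106, 2009.
\bibitem{kim} J. Kim, W. Chang, B. Jung, D. Baron, and J. C. Ye, ``Belief propagation for joint sparse recovery,'' arXiv:1102.3289.
\bibitem{zhu} J. Zhu, D. Baron, and F. Krzakala, ``Performance limits for noisy multi-measurement vector problems,'' arXiv:1604.02475.
\bibitem{haghi} S. Haghighatshoar, ``Multi terminal probabilistic compressed sensing,'' arXiv:1401.2569.
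\bibitem{dey} A. Dey and D. Donoho, ``Optimal vector compressed sensing using James Stein shrinkage,'' arXiv:2505.00326.
\bibitem{mccoy} M. B. McCoy and J. A. Tropp, ``The achievable performance of convex demixing,'' arXiv:1309.7478.
\bibitem{hannak} G. Hannak, A. Perelli, N. Goertz, G. Matz, and M. E. Davies, ``Performance analysis of approximate message passing for distributed compressed sensing,'' arXiv:1712.04893.
\bibitem{rangan} S. Rangan, A. K. Fletcher, V. K. Goyal, E. Byrne, and P. Schniter, ``Hybrid approximate message passing,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{bmn} R. Berthier, A. Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, 2020.
\bibitem{gb} C. Gerbelot and R. Berthier, ``Graph-based approximate message passing iterations,'' \emph{Inf. Inference}, vol.~12, 2023.
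\bibitem{krs} S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samo\u{\i}lenko, ``On sums of projections,'' \emph{Funct. Anal. Appl.}, vol.~36, 2002.
\bibitem{casazza} P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou, ``Constructing tight fusion frames,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~30, 2011.
\bibitem{king} A. D. King, ``Moduli of representations of finite dimensional algebras,'' \emph{Quart. J. Math.}, vol.~45, 1994.
\bibitem{bcct} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, 2008.
\bibitem{ggow} A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, ``Algorithmic and optimization aspects of Brascamp--Lieb inequalities, via operator scaling,'' \emph{Geom. Funct. Anal.}, vol.~28, 2018.
\bibitem{kac} V. G. Kac, ``Infinite root systems, representations of graphs and invariant theory,'' \emph{Invent. Math.}, vol.~56, 1980.
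\bibitem{schofield} A. Schofield, ``General representations of quivers,'' \emph{Proc. London Math. Soc.}, vol.~65, 1992.
\bibitem{cb} W. Crawley-Boevey, ``On homomorphisms from a fixed representation to a general representation of a quiver,'' \emph{Trans. Amer. Math. Soc.}, vol.~348, 1996.
\bibitem{wgj} C. Wang, T. Gou, and S. A. Jafar, ``Subspace alignment chains and the degrees of freedom of the three-user MIMO interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{derksen} H. Derksen and V. Makam, ``Maximum likelihood estimation for matrix normal models via quiver representations,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, 2021.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
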